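# The Number of Residual Tests in Secure State Estimation of Large Stable Plants with Random Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Search methods for secure state estimation locate attacked sensors by testing whether sets of sensors have a small least-squares residual. We ask how many tests are needed when every attack signal exceeds the noise bound by a factor $R$. The plant is stable and normal with distinct eigenvalues, the output matrix is Gaussian, and the window is long enough for the state to decay by a factor $R^7$. The answer depends on one number $H$, which is computed from the eigenvalues and grows at least linearly with the state dimension. If a fraction $\alpha<1/2$ of the $p$ sensors can be attacked, the optimal number of tests is $(1-\alpha)^{-(1+o(1))H/\log R}$ with high probability. This holds when $\log p\ll H/\log R\ll p$, $\log R$ dominates a polylogarithmic term, and the tests have an inverse-polynomial numerical tolerance. For sufficiently strong attacks we determine the number within a factor $O(p)$, also for exact tests. Finally, for a small constant attack fraction and at least polylogarithmically many sensors, we give a prefiltered convex estimator that needs no search and whose noise gain has a nearly optimal exponent.

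## 1 Introduction

Cyber-Physical Systems (CPS) close their feedback loops over sensors that an adversary may be able to compromise. Secure state estimation is the task of finding the compromised sensors and recovering the state from the others. Many methods do so by search. They select a set of sensors, fit a state to its measurements, and compare the residual with the noise bound. The number of these *residual tests* governs their running time.

The graph search of Luo, Pajic and Zavlanos (2019) assigns the sensors one layer at a time and tests every partial assignment. Its correctness claims require the attack to be strong relative to the noise, whereas its iterations are counted without noise. The authors attribute its speed to the early rejection of wrong assignments, which typically occurs once the equations are overdetermined. This leaves a natural question: *with noise, how deep can a wrong partial assignment survive, and how does the cost of the search depend on the strength of the attack?*

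We answer this question for stable normal plants with distinct eigenvalues, a Gaussian output matrix and a sufficiently long window. A wrong assignment can survive to a depth of about $H/\log R$, where $R$ is the attack-to-noise ratio and $H$ is defined in (2). The hard attack adds one fictitious mode to all attacked sensors. A search that reshuffles its layers attains the resulting exponent in the number of tests, and no method based on accept/reject outcomes does better. We prove this for exact tests when the attack is very strong, and for tests with a numerical tolerance down to quasi-polynomial $R$ (Theorem 2). On the same plants, with a window at least as long as the state dimension, fewer than $2p$ tests suffice on average without noise. We also show that a convex program with a suitable prefilter avoids the exponential cost when the attacked fraction is small and there are enough sensors (Theorem 3).

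The closest complexity result is that of Mao, Mitra, Sundaram and Tabuada (2022). They show that noiseless reconstruction is NP-hard in general and polynomial when the eigenvalues have geometric multiplicity one, as ours do. The residual test and the attack-strength condition come from Shoukry et al. (2017). Convex estimators are due to Fawzi, Tabuada and Diggavi (2014), and Pajic, Lee and Pappas (2017) bound their error under noise. The exponential ill-conditioning of large Gramians is well known (Pasqualetti, Zampieri and Bullo 2014; Olshevsky 2016). Baggio and Zampieri (2023) give its exact rate for a single input, and Chen et al. (2025) bound the least singular value of random block Krylov matrices. We use an estimate of this kind as a tool. Our lower bound needs more, namely a single attack signal that is hidden from *all* small sets of sensors at once.

Section 2 formulates the problem, Section 3 describes the search, and Section 4 analyzes it. Section 5 treats the convex estimator, and Section 6 concludes. The longer proofs are in the appendices.

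## 2 Problem Formulation

### 2.1 Linear Dynamical Systems under Attack

Consider a plant with state matrix $A\in\mathbb R^{n\times n}$, $n\ge2$, and $p$ scalar sensors given by the rows $C_i$ of $C\in\mathbb R^{p\times n}$. Over the window $t=0,\dots,T-1$, sensor $i$ reports
$$Y_i=\mathcal O_ix_0+e_i+w_i,\qquad \mathcal O_ix=(C_iA^tx)_{0\le t<T}.\tag{1}$$
The noise satisfies $\|w_i\|\le w$, where $w>0$. The attack $e_i$ vanishes outside an unknown set $\Gamma$ with $|\Gamma|\le\bar s$, where $1\le\bar s<p/2$. The attack is *$R$-strong* if $\|e_i\|\ge Rw$ for all $i\in\Gamma$. A subscript $I$ stacks the sensors in a set $I$, and $I$ is *clean* if $I\cap\Gamma=\emptyset$.

**Assumption 1.** The matrix $A$ is normal. For a fixed $\varrho<1$ and some $\gamma>0$, its eigenvalues satisfy $|\lambda_j|\le\varrho-\gamma$ and $|\lambda_j-\lambda_l|\ge\gamma$ for $j\ne l$. The entries of $C$ are independent standard Gaussian variables.

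Assumption 1 is in force except in Example 1. A diagonalizable matrix becomes normal in real modal coordinates, so such plants are covered if $C$ is Gaussian in those coordinates. Both the estimator and the attacker know $A$ and $C$.

Define
$$g(z,\lambda)=\log\left|\frac{1-\bar\lambda z}{z-\lambda}\right|,\qquad H_j=\sum_{l\ne j}g(\lambda_j,\lambda_l),\qquad H=\max_jH_j,\tag{2}$$
and let $L=\log(npT/\gamma)$. Implied constants depend only on $\varrho$, so $e^{O(L)}$ is a polynomial factor. Each term of $H_j$ lies between $\log\frac{1+\varrho^2}{2\varrho}$ and $\log(2/\gamma)$. Hence $n=O(H)$ and $H=O(nL)$. For instance, equally spaced eigenvalues on a circle of radius $\varrho_0$ give $H=n\log(1/\varrho_0)+O(L)$.

We call an integer $k\ge1$ *resolved* if
$$T\log(1/\varrho)\ge 2H/k+c_0L,$$
where $c_0$ is a large constant fixed in Appendix A. If $T=n$, $H=O(n)$ and $L=o(n)$, every $k$ above a constant is resolved for large $n$.

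### 2.2 Secure State Estimation by Residual Tests

Let $r(I)=\min_x\|Y_I-\mathcal O_Ix\|$, and let $\epsilon\in[0,w^2]$ be the solution accuracy. A *residual test* of $I$ accepts if $r(I)\le w\sqrt{|I|}$ and rejects if $r(I)>w\sqrt{|I|}+\sqrt\epsilon$. Between these values the outcome depends on the numerical solver and may be either one. The test is *exact* if $\epsilon=0$. Clean sets are always accepted.

**Problem 1.** Consider adaptive randomized procedures that access the measurements only through the outcomes of residual tests. Determine the least number $N(R)$ of tests with which such a procedure returns $\Gamma$ with probability at least $2/3$, for every state, noise, $R$-strong attack and admissible choice of outcomes.

Our analysis rests on the following lemma. Here $\psi\otimes a$ denotes the data in which sensor $i$ carries the signal $a_i\psi$.

**Lemma 1.** *There is $z_*\in\mathbb C$ with $|z_*|\le\varrho$, depending only on $A$, for which the following holds with $\psi(t)=\operatorname{Re}z_*^t$. With probability $1-O(1/n)$ we have $\|C\|\le np$ and, for all $k$, all sets $I$ of $k$ sensors and all $a\in\mathbb R^I$:*

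*(a) $\sigma_{\min}(\mathcal O_I)\le e^{-H/k+O(L)}$. If $k$ is resolved, also $\sigma_{\min}(\mathcal O_I)\ge e^{-H/k-O(L)}$.*

*(b) If $k$ is resolved, then $\min_x\|\psi\otimes a-\mathcal O_Ix\|\ge\|a\|e^{-H/k-O(L)}$.*

*(c) If $2\le k\le n$, then*
$$\min_x\|\psi\otimes a-\mathcal O_Ix\|\le\|a\|\exp\Big(-\frac Hk+O\big(L\min\{k,(n/k)^{2/3}\}\big)\Big).$$

Parts (a) and (b) are proved in Appendix A, and part (c) in Appendix B. Throughout Sections 2–4, $c\ge c_0$ is a sufficiently large constant.

We first locate the values of $R$ for which identification is possible. Luo et al. require $\|e_i\|>(2w\sqrt p+\sqrt\epsilon)/\sqrt{1-\Delta_s}$ for attacked sensors, where $\Delta_s$ is given by
$$\frac1{\sqrt{1-\Delta_s}}=\max_{\substack{\Gamma\subset I,\ |\Gamma|\le\bar s\\ |I|\ge p-\bar s}}\ \max_{x\ne0}\frac{\|\mathcal O_Ix\|}{\|\mathcal O_{I\setminus\Gamma}x\|}.\tag{3}$$
They evaluate it by enumeration for $n=p=10$.

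**Proposition 1.** *Let $m=p-2\bar s$ be resolved. With probability $1-O(1/n)$, the quantity (3) equals $e^{H/m\pm O(L)}$. Moreover, if $R\le e^{H/m-cL}$, two $R$-strong attacks on disjoint nonempty sets can produce the same measurements.*

**Proof.** The upper bound follows from Lemma 1(a), since $|I\setminus\Gamma|\ge m$. Let $J=\{1,\dots,m\}$, and let $x$ be a unit vector minimizing $\|\mathcal O_Jx\|$. It is independent of the other rows of $C$. With probability at least $1-1/n$, therefore, $|C_ix|\ge1/(np)$ for all $i\notin J$. Taking $I\setminus\Gamma=J$ in (3) gives the lower bound.

Now put $x'=Rnpw\,x$, so that $\|\mathcal O_Jx'\|\le w$. Split the sensors outside $J$ into sets $\Gamma_1,\Gamma_2$ of size $\bar s$. The first instance has state $0$, no noise, and attack $\mathcal O_ix'$ on $\Gamma_1$. The second has state $x'$, noise $-\mathcal O_ix'$ on $J$, and attack $-\mathcal O_ix'$ on $\Gamma_2$. Their measurements coincide. ∎

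## 3 Graph Search with Shuffled Layers

The graph of Luo et al. has one layer per sensor, with a node of value 0 (attack-free) and a node of value 1 (attacked). We keep this graph and the preference for the value 0. We replace backtracking by a restart with the layers in a new random order. Restarting from a random sample is the idea of information-set decoding (Prange 1962) and of RANSAC (Fischler and Bolles 1981).

**Algorithm 1** (shuffled search).

1. Order the sensors uniformly at random and set $I=\emptyset$.
2. For each sensor $i$ in this order, add $i$ to $I$ if the test accepts $I\cup\{i\}$.
3. If $|I|<p-\bar s$, return to Step 1. Otherwise, output the complement of $I$ and the least-squares estimate from $I$.

The original search postpones a node to a *repository* when another node with the same layer and value is in its frontier or has been explored. We omit this rule because colluding sensors can make it return a wrong assignment, contrary to the optimality theorem stated by Luo et al.

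**Example 1.** Let $n=T=1$, $p=11$, $\bar s=5$ and $C_i=1$. Sensors 1, 4, 5 and 6 report one false value, far from the true value reported by the others. Write partial assignments as binary words, and run the original search, which prefers fewer ones and then higher layers.

The false branch $011$ occupies the node of value 1 in layer 3, so $101$ is postponed. Its continuation $011001$ occupies the node of value 1 in layer 6, so the true prefix $100111$ is postponed too. The false branch then exceeds the budget $\bar s$, and the frontier empties. The best word in the repository is $101$. It is completed to $10111100000$, which accuses the attack-free sensor 3.

## 4 Completeness, Optimality, and Complexity

All statements in this section hold on the event of Lemma 1. Put
$$B(k)=\binom pk\Big/\binom{p-\bar s}{k}=\binom p{\bar s}\Big/\binom{p-k}{\bar s}.$$

### 4.1 Completeness and Optimality

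**Theorem 1.** *Let $k\le p-2\bar s$ be resolved, and let the attack be $R$-strong with $\log R\ge H/k+cL$. Then Algorithm 1 terminates almost surely and returns exactly $\Gamma$. Its expected number of tests is at most $pB(k)$.*

**Proof.** Suppose that an accepted set $I$ contains a clean set $J$ of size $k$. Let $x$ be its least-squares estimate. Since $r(I)\le2w\sqrt p$, we have $\|\mathcal O_J(x-x_0)\|\le3w\sqrt p$. Lemma 1(a) gives $\|x-x_0\|\le we^{H/k+O(L)}$. Thus every $i\in I$ satisfies
$$\|e_i\|\le\|\mathcal O_i(x-x_0)\|+w+2w\sqrt p<Rw,$$
so $I$ is clean.

At termination, $I$ has been accepted and contains at least $p-2\bar s\ge k$ attack-free sensors. It is therefore clean, and so are all its prefixes. Every attack-free sensor was thus added in its turn, and the output is $\Gamma$.

If the first $k$ sensors of a round are attack-free, they are added, and each later sensor is added exactly when it is attack-free. Such a round terminates, and it has probability at least $1/B(k)$. ∎

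**Remark 1.** If $w=\epsilon=0$ and $T\ge n$, each $\mathcal O_i$ is almost surely injective. The same argument then applies with $k=1$ and gives fewer than $2p$ tests on average.

### 4.2 Complexity Analysis

**Theorem 2.** *Let $e^{2cL}\le R\le\varrho^{-T/7}$, and put*
$$K=\frac H{\log R},\qquad k^+=\left\lceil\frac H{\log R-cL}\right\rceil.$$
*Assume that $K\ge6$ and $k^+\le p-2\bar s$.*

*(i) $N(R)\le3pB(k^+)$.*

*(ii) If $K^3\le H/(cL)$, then for every $\epsilon\in[0,w^2]$,*
$$\tfrac23B(\lfloor K\rfloor)-1\le N(R)\le12pB(\lfloor K\rfloor).$$

*(iii) If $\sqrt\epsilon\ge e^{-L}w$ and $\zeta:=cL/(\log R)^{1/3}\le1/2$, then*
$$N(R)\ge\tfrac23B(\lceil(1-\zeta)K\rceil)-1.$$

**Proof.** The bounds on $R$ imply that $K\le n$ and that every $k\ge K/3$ is resolved. Part (i) follows from Theorem 1 and Markov's inequality. Under the hypothesis of (ii) we have $k^+\le\lfloor K\rfloor+2$. Since $B(k+1)\le2B(k)$ for $k\le p-2\bar s$, the upper bound in (ii) follows.

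For the lower bounds we construct, for a suitable $k$ and each $\Gamma$ of size $\bar s$, an instance in which the following outcomes are admissible:
$$I\text{ is accepted}\iff |I|\le k\ \text{ or }\ I\cap\Gamma=\emptyset.\tag{4}$$
Given these instances, draw $\Gamma$ uniformly and fix the random choices of a procedure that makes at most $N$ tests. Compare its run with the run in which exactly the sets of size at most $k$ are accepted. That run does not depend on $\Gamma$. Each of its tests has a different outcome under (4) with probability at most $1/B(k+1)$. Its output equals $\Gamma$ with probability at most $1/\binom p{\bar s}\le1/B(k+1)$. Hence
$$\tfrac23\le\frac{N+1}{B(k+1)}.\tag{5}$$

*The instances for (ii).* Let $k=\lfloor K\rfloor-1$. Take $x_0=0$, no noise, and $e_i=a\psi$ on $\Gamma$, where $a=we^{H/k-c_1kL}$. By Lemma 1(c), a constant $c_1$ independent of $c$ ensures $r(I)\le w$ whenever $|I|=k$. Since $r$ is monotone under inclusion, all sets of size at most $k$ are accepted.

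A larger set that is not clean has a subset of size $k+1$ that is not clean. Moreover,
$$\frac Hk-\frac H{k+1}\ge\frac H{K^2}\ge cKL.$$
Lemma 1(b) therefore gives $r(I)\ge ae^{-H/(k+1)-O(L)}>2w\sqrt p$, and $I$ is rejected. Thus (4) holds, and no residual falls in the tolerance band. Finally, $\psi(0)=1$ gives $\|e_i\|\ge a\ge we^{H/(k+1)}\ge Rw$.

*The instances for (iii).* Let $k=\lfloor(1-\zeta)K\rfloor\ge K/3$. Let $u\in\mathbb R^T$ be the unit impulse at the last sample, and put $\theta=\sqrt\epsilon/(2\sqrt p)$. Take $x_0=0$, noise $w_i=wu$ on every sensor, and $e_i=Rw\psi+\theta u$ on $\Gamma$. The first sample shows that this attack is $R$-strong.

Put $y=H/k\ge(\log R)/(1-\zeta)$. Since $n=O(H)$, the exponent in Lemma 1(c) is $-y+O(Ly^{2/3})$. On the other hand, $y-\log R\ge\zeta y\ge cLy^{2/3}$. So the term $Rw\psi$ contributes at most $\sqrt\epsilon/2$ to the residual of any set of size at most $k$. The term $\theta u$ contributes at most $\sqrt\epsilon/2$ as well. Thus $r(I)\le w\sqrt{|I|}+\sqrt\epsilon$, and these sets may be accepted.

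Now let $I$ be larger and not clean, with least-squares estimate $x$. We have $\|\mathcal O_Ix\|\le\|Y_I\|\le Rwe^{O(L)}$ and $H/k\le3\log R$. Lemma 1(a) gives $\|x\|\le wR^4e^{O(L)}$. At the last sample, both $\mathcal O_Ix$ and the term $Rw\psi$ therefore have norm at most
$$\varrho^TwR^4e^{O(L)}\le wR^{-3}e^{O(L)}.$$
The rest of the last sample has norm at least $\sqrt{|I|w^2+2w\theta}\ge w\sqrt{|I|}+we^{-O(L)}$. Hence $r(I)>w\sqrt{|I|}$, and $I$ may be rejected.

In both cases (4) is admissible, and (5) gives the claim. ∎

**Corollary 1.** *Consider a sequence of systems with $\bar s/p\to\alpha\in(0,1/2)$, $\sqrt\epsilon\ge e^{-L}w$ and $R\le\varrho^{-T/7}$. If $\log R\gg L^3$ and $\log p\ll H/\log R\ll p$, then*
$$\log N(R)=(1+o(1))\,\frac H{\log R}\,\log\frac1{1-\alpha}.$$

**Proof.** For $k=o(p)$ we have $\log B(k)=(1+o(1))k\log\frac1{1-\alpha}$. Apply parts (i) and (iii) of Theorem 2. ∎

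**Remark 2.** The experiments of Luo et al. include the proportions $n=p=T$ with 30% of the sensors attacked. Take these proportions, with $\bar s=\lfloor0.3p\rfloor$, $H=O(n)$ and $\gamma\ge n^{-O(1)}$. By Proposition 1, their attack threshold is polynomial in $n$. Yet attacks above this threshold force $\exp(\Omega((n/\log n)^{1/3}))$ exact tests. With the tolerance in (iii), they force $\exp(\Omega(n/\log^3n))$ tests.

## 5 Secure State Estimation without Search

### 5.1 A Prefiltered Convex Estimator

The usual convex estimator minimizes $\sum_i\|Y_i-\mathcal O_ix\|$. If $H/p\ge cL$, it fails with high probability against a single attacked sensor, even without noise. Indeed, the argument of Proposition 1 gives an $x$ with $\|\mathcal O_px\|>\sum_{i<p}\|\mathcal O_ix\|$. For $x_0=0$ and $e_p=\mathcal O_px$, the true state is then not a minimizer.

We repair this by applying one filter to every sensor. For $|z|<1$, let $\phi_z=\sqrt{1-|z|^2}\,(z^t)_{t\ge0}$, a unit vector in $\ell^2$. Let $\Phi$ have columns $\phi_{\lambda_j}$, and put $Q=\Phi^*\Phi$. Given weights $\mu_j>0$, put $D=\operatorname{diag}(\sqrt{\mu_j})$ and
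$$\|y\|_\mu^2=y^*(\mathrm{Id}+\Phi D^2\Phi^*)^{-1}y=\|y\|^2-(\Phi^*y)^*(D^{-2}+Q)^{-1}\Phi^*y.$$
Finite signals are padded with zeros. Also define
$$P=DQD(\mathrm{Id}+DQD)^{-1},\qquad\pi_j=P_{jj}.$$
The $\pi_j$ are the ridge leverage scores of the modes. We equalize them by an iteration similar to the row reweighting of Cohen et al. (2015).

**Algorithm 2** (prefiltered estimator, with parameter $\eta\in(0,1)$).

1. Put $\omega_+=(1+\eta)/p$, $\omega_-=(1+\eta/2)/p$, and $\mu_j=\omega_+$ for all $j$.
2. While some $j$ has $\pi_j/(1-\pi_j)<\omega_-$, multiply $\mu_j$ by $\omega_+/\omega_-$.
3. Return a minimizer $\hat x\in\mathbb R^n$ of $\sum_i\|Y_i-\mathcal O_ix\|_\mu$.

**Theorem 3.** *For each $\eta\in(0,1)$ there are $\alpha_\eta,c_\eta>0$, depending only on $\eta$ and $\varrho$, with the following property. Suppose that*
$$\bar s\le\alpha_\eta p,\qquad p\ge c_\eta\log^3(np),\qquad T\log(1/\varrho)\ge2H/p+c_\eta L.$$
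*Then Step 2 makes $O(nH/(\eta p))$ updates. With probability $1-O(1/n)$, for all states, all admissible noises and all attacks on at most $\bar s$ sensors, of any strength,*
$$\|\hat x-x_0\|\le c_\eta\,e^{(1+\eta)H/p}\,w.\tag{6}$$
*If the attack is $R$-strong with $\log R\ge(1+\eta)H/p+c_\eta L$, then also $\Gamma=\{i:\|Y_i-\mathcal O_i\hat x\|>Rw/2\}$.*

**Proof.** The filter attenuates the modes by at most $O(e^{(1+\eta)H/p})$. After filtering, no state can concentrate its output on a small fraction of the sensors. Appendix C proves both facts and derives the theorem. ∎

### 5.2 Discussion

Step 3 is a second-order cone program. An additive error $pw$ in its objective changes only the constant in (6), so it need not be solved exactly.

The exponent in (6) is optimal up to the factor $1+\eta$, even without an attack. By Lemma 1(a), there is an $x$ with $\|x\|\ge we^{H/p-O(L)}$ and $\|\mathcal O_ix\|\le w$ for all $i$. The states $x$ and $-x$ can then both produce zero measurements. By the same argument, reconstruction from a single sensor has a noise gain of at least $e^{H-O(L)}$.

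There is no conflict with Theorem 2, which concerns procedures that see only accept/reject outcomes. The search of Luo et al. is such a procedure. Heuristics that rank sensors by the magnitudes of their residuals are not.

## 6 Conclusion

For stable normal plants with Gaussian sensors and long windows, the ratio $H/\log R$ sets the cost of identifying attacked sensors by residual tests, within the ranges of Theorem 2. Shuffling the layers attains the optimal exponent. Under the hypotheses of Theorem 3, a prefiltered convex program removes the search. For exact tests with $K^3>H/(cL)$, we have only the lower bound inherited from stronger attacks, and the optimal number remains open. We also have not determined the largest attack fraction that a polynomial-time estimator can tolerate at a nearly optimal noise exponent.

## Appendix A. Proof of Lemma 1(a) and (b)

Markov's inequality gives $\|C\|\le np$ with probability at least $1-1/n$. Choose orthonormal eigenvectors $v_j$ of $A$, real for real eigenvalues and conjugate for conjugate ones. A *block* is a real eigenvalue or a conjugate pair.

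For $|I|=k$, put $h_j=C_Iv_j$. Each $h_j$ is a standard real or complex Gaussian vector, and different blocks are independent. The infinite-horizon observability map is
$$\bar{\mathcal O}_Ix=\sum_j\frac{v_j^*x}{\sqrt{1-|\lambda_j|^2}}\;\phi_{\lambda_j}\otimes h_j.\tag{7}$$
Its norm is at most $e^{O(L)}$. For $S\subseteq\{1,\dots,n\}$, let
$$\mathcal V_S=\operatorname{span}\{\phi_{\lambda_j}\otimes h_j:j\in S\},\qquad U_S(z)=\sum_{j\in S}g(z,\lambda_j).$$
We omit $S$ when it contains all indices. The next lemma is the classical Blaschke–Potapov construction (Potapov 1955).

**Lemma 2.** *There is a $k\times k$ matrix function $\Theta_S$, analytic on the closed unit disc and unitary on its boundary, such that for $|z|<1$ and $a\in\mathbb C^k$,*
$$\operatorname{dist}(\phi_z\otimes a,\mathcal V_S)=\|\Theta_S(z)a\|,\qquad|\det\Theta_S(z)|=e^{-U_S(z)}.$$
*Adding an index $l$ to $S$ multiplies this distance by a factor in $[e^{-g(z,\lambda_l)},1]$.*

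**Proof.** Let $\mathsf Z$ be the shift $(\mathsf Zy)(t)=y(t+1)$, and let $\beta_l(z)=(z-\lambda_l)/(1-\bar\lambda_lz)$. Since $\mathsf Z\mathsf Z^*=\mathrm{Id}$, the operator $\beta_l(\mathsf Z)$ is a co-isometry. Its kernel is spanned by $\phi_{\lambda_l}$. Starting from $\Theta_\emptyset=\mathrm{Id}$, put
$$\Theta_{S\cup\{l\}}=(\mathrm{Id}-\Pi+\beta_l\Pi)\,\Theta_S,$$
where $\Pi$ is the orthogonal projector onto $\Theta_S(\lambda_l)h_l\ne0$.

Then $\Theta_S(\mathsf Z)$ is a product of $|S|$ co-isometries with one-dimensional kernels, and it maps $\phi_z\otimes a$ to $\phi_z\otimes\Theta_S(z)a$. Its kernel has dimension $|S|$ and contains $\mathcal V_S$, so it equals $\mathcal V_S$. For a co-isometry, the norm of the image is the distance to the kernel. The other claims hold because each factor has singular values $1,\dots,1,|\beta_l(z)|$. ∎

*The lower bound in (a).* For a fixed invertible $M$ and $0<\delta<1$,
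$$\Pr\big(\|Mh_j\|\le\delta|\det M|^{1/k}\big)\le\delta^k.$$
To see this, multiply the volume of the ellipsoid by the maximum of the density. In the complex case the product is $\delta^{2k}/k!$. In the real case it is at most $(2\delta/\sqrt{2\pi})^k$, because $\det\operatorname{Re}(M^*M)\ge|\det M|^2$ by concavity of $\log\det$.

Apply this with $M=\Theta_S(\lambda_j)$, where $S$ omits the block of $j$, and with $\delta=1/(n^2p)$. Here $M$ is independent of $h_j$, and $|\det M|\ge e^{-H}$. A union bound over all $j$ and $I$ has failure probability at most $n\sum_{k\ge1}(p\delta)^k\le2/n$. Restoring the conjugate of $j$ costs at most a factor $2/\gamma$.

Thus each $\phi_{\lambda_j}\otimes h_j$ is at distance at least $e^{-H/k-O(L)}$ from the span of the others. Using the largest coefficient in (7), we obtain
$$\sigma_{\min}(\bar{\mathcal O}_I)\ge e^{-H/k-O(L)}.\tag{8}$$
The samples from time $T-2$ onward have norm at most $\varrho^Te^{O(L)}\|x\|$. If $c_0$ is large and $k$ is resolved, (8) therefore also holds for windows of length $T-2$ and $T$.

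*The fictitious mode.* Choose $j$ with $H_j=H$. The function $\sum_{l\ne j}g(z,\lambda_l)$ is harmonic on $|z-\lambda_j|\le\gamma/2$, so it is at least $H$ at some boundary point $z_*$. Then $U(z_*)\ge H$, and both $z_*$ and $\bar z_*$ are at distance at least $\gamma/2$ from the spectrum.

Let $q(z)=(z-z_*)(z-\bar z_*)$, and let $y$ be a signal annihilated by $q(\mathsf Z)$. Write $y=\mathcal O_Ix+d$, and let $\sigma$ be the least singular value for the window of length $T-2$. Applying $q(\mathsf Z)$ gives $\sigma(\gamma/2)^2\|x\|\le4\|d\|$. Also $\|y(0)\|\le\|C\|\|x\|+\|d\|$. Hence
$$\|d\|\ge e^{-O(L)}\sigma\|y(0)\|.$$
Taking $y=\psi\otimes a$ proves (b). The same argument on the infinite horizon, with $y=\phi_{z_*}\otimes a$, gives
$$e^{-O(L)}\sigma_{\min}(\bar{\mathcal O}_I)\le\sigma_{\min}(\Theta(z_*))\le|\det\Theta(z_*)|^{1/k}\le e^{-H/k}.\tag{9}$$
This proves the upper bound in (a). ∎

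## Appendix B. Proof of Lemma 1(c)

Truncation and taking real parts do not increase norms. It therefore suffices to prove
$$\log\|\Theta(z_*)\|\le-H/k+O\big(L\min\{k,(n/k)^{2/3}\}\big).\tag{10}$$
By (8) and (9), all singular values of $\Theta(z_*)$ are at least $e^{-H/k-O(L)}$. Their product is at most $e^{-H}$, which gives (10) with error $O(kL)$. We obtain the other error term in four steps. Write $g_{jl}=g(\lambda_j,\lambda_l)$, and let $\operatorname{vol}$ be the norm of $\bigwedge_j(\phi_{\lambda_j}\otimes h_j)$.

*Step 1: an upper bound on the volume.* Cauchy's determinant formula gives, for principal submatrices of $Q$,
$$\det Q_S=\exp\Big(-2\sum_{j<l,\ j,l\in S}g_{jl}\Big).\tag{11}$$
Expand each $h_j$ in the coordinate basis. The terms of the wedge product are then indexed by colorings of the eigenvalues with $k$ colors. By (11) and the triangle inequality,
$$\operatorname{vol}\le\prod_j\|h_j\|_1\cdot\max_{\text{colorings}}\exp\Big(-\sum_{j<l\text{ of equal color}}g_{jl}\Big).$$

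We bound the maximum with the smearing argument of Onsager (1939). Let $G$ be the matrix of mutual Green energies of the uniform probability measures on the circles $|z-\lambda_j|=\gamma/2$. It is positive semidefinite, since $g$ is the Green kernel of the disc. The mean value property gives $G_{jl}=g_{jl}$ for $j\ne l$, and $0\le G_{jj}\le\log(2/\gamma)$. By convexity, the indicator vectors $\mathbf 1_a$ of the color classes satisfy $\sum_a\mathbf 1_a^\top G\mathbf 1_a\ge\mathbf 1^\top G\mathbf 1/k$. Consequently,
$$\log\operatorname{vol}\le-\frac1k\sum_{j<l}g_{jl}+O(nL).\tag{12}$$

*Step 2: a lower bound on the volume.* Fix an order of the blocks, and let $S_j$ be the union of the blocks preceding that of $j$. The volume is a product of successive distances, so Lemma 2 gives
$$\operatorname{vol}\ge(\gamma/2)^n\prod_j\xi_j\|\Theta_{S_j}(\lambda_j)\|,\qquad\xi_j=\min\Big\{1,\frac{\|\Theta_{S_j}(\lambda_j)h_j\|}{\|\Theta_{S_j}(\lambda_j)\|}\Big\}.$$
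Conjugate indices have equal $\xi_j$, because $\mathcal V_{S_j}$ is closed under conjugation.

The ratio defining $\xi_j$ is at least $|u^*h_j|$, where $u$ is a top right singular vector of $\Theta_{S_j}(\lambda_j)$. This vector depends only on earlier blocks. Conditionally on those blocks, $\mathbb E\,\xi_j^{-1/2}$ is thus bounded by an absolute constant. (For real $h_j$, use the larger of the real and imaginary parts of $u$.) It follows that $\mathbb E\prod_j\xi_j^{-1/4}\le e^{O(n)}$.

Apply Markov's inequality and a union bound over the at most $(p+1)^n$ sets $I$ with $|I|\le n$, allowing up to $n$ prescribed orders for each. With probability at least $1-1/n$, we have $\prod_j\xi_j\ge e^{-O(nL)}$ in all these cases.

Define the *excess*
$$E_j=\log\|\Theta_{S_j}(\lambda_j)\|+U_{S_j}(\lambda_j)/k.$$
It is nonnegative by the determinant formula in Lemma 2. Since $\sum_jU_{S_j}(\lambda_j)\le\sum_{j<l}g_{jl}$, comparison with (12) yields
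$$\sum_jE_j=O(nL).\tag{13}$$

*Step 3: most eigenvalues are good.* Put $b=\lceil(n/k)^{1/3}\rceil$. Partition the blocks into $b$ groups of $O(n/b)$ eigenvalues each. For each group, prescribe an order in which it comes last, and use that order to define $S_j$ and $E_j$ for its members. By (13), these excesses sum to $O(bnL)$. The set $\mathcal G=\{j:E_j\le b^2L\}$ therefore omits only $O(n/b)$ indices.

Each $S_j$ also omits $O(n/b)$ indices, so $U_{S_j}(\lambda_j)\ge H_j-O(nL/b)$. Moreover, $\|\Theta(\lambda_j)\|\le\|\Theta_{S_j}(\lambda_j)\|$ and $n/(bk)\le b^2$. Hence
$$\log\|\Theta(\lambda_j)\|\le-H_j/k+O(b^2L)\qquad(j\in\mathcal G).\tag{14}$$

*Step 4: the maximum principle.* Put $\gamma'=\gamma/(4n)$. Remove from the closed unit disc the open discs of radius $\gamma'/128$ about the $\lambda_j$ with $j\in\mathcal G$. On the remaining set, the function
$$f(z)=\log\|\Theta(z)\|+U_{\mathcal G}(z)/k$$
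is subharmonic, and it vanishes on the unit circle. Its maximum $M$ is thus either $0$ or attained at a point $z$ with $|z-\lambda_j|=\gamma'/128$ and $j\in\mathcal G$.

In the latter case, consider $V(z)=U_{\mathcal G}(z)+\log|z-\lambda_j|$ on the disc of radius $\gamma'$ about $\lambda_j$. Its gradient has norm at most $4n/\gamma$ there, so $V$ differs by at most $1$ from $V_0=V(\lambda_j)\le H_j$. On the boundary of this disc, the inequality $f\le M$ gives
$$\|\Theta\|\le M':=e^M(\gamma'e^{1-V_0})^{1/k}.$$
Schwarz's lemma then gives $\|\Theta(z)\|\le\|\Theta(\lambda_j)\|+M'/64$. Multiply by $e^{U_{\mathcal G}(z)/k}\le(128e^{V_0+1}/\gamma')^{1/k}$, and use (14) and $k\ge2$. This yields
$$e^M\le e^{O(b^2L)}+\frac{(128e^2)^{1/k}}{64}e^M\le e^{O(b^2L)}+\tfrac12e^M.$$
So $M=O(b^2L)$ in both cases.

Finally, $U_{\mathcal G}(z_*)\ge H-O(nL/b)$. The inequality $f(z_*)\le M$ therefore gives (10) with error $O(b^2L)=O(L(n/k)^{2/3})$. ∎

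## Appendix C. Proof of Theorem 3

*Step 1: the weights.* Draw $S\subseteq\{1,\dots,n\}$ with probability proportional to $\det Q_S\prod_{j\in S}\mu_j$. This is a determinantal process (Kulesza and Taskar 2012), with normalizing constant $\det(\mathrm{Id}+DQD)$. Differentiating the logarithm of this constant gives $\Pr(j\in S)=\pi_j$ and
$$\partial\pi_l/\partial\log\mu_j=-|P_{jl}|^2\qquad(l\ne j).$$
By (11), the odds $o_j=\pi_j/(1-\pi_j)$ satisfy
$$o_j=\mu_j\,\mathbb E\Big[\exp\Big(-2\sum_{l\in S}g_{jl}\Big)\ \Big|\ j\notin S\Big].$$
The expectation is at most $1$ and does not depend on $\mu_j$. So all odds are initially at most $\omega_+$, and every update preserves this property.

It follows that $\Pr(l\in S\mid j\notin S)\le\pi_l/(1-\pi_j)\le\omega_+$. Jensen's inequality now gives
$$\mu_j\le o_je^{2\omega_+H}\le\omega_+e^{2\omega_+H}.\tag{15}$$
Each weight is therefore updated $O(H/(\eta p))$ times. At termination, for $c_\eta$ large,
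$$1/\pi_j\le1+1/\omega_-\le(1-\eta/4)p.$$

*Step 2: a change of variables.* The matrix $F=P^{1/2}\operatorname{diag}(\pi_j^{-1/2})$ has unit columns, and $\|F\|^2\le(1-\eta/4)p$. Associate with a state $x$ the vector $u$ with entries
$$u_j=\sqrt{\frac{\pi_j}{\mu_j(1-|\lambda_j|^2)}}\;v_j^*x,$$
and put $X_i=F\operatorname{diag}(C_iv_1,\dots,C_iv_n)$. By (7) and (15),
$$\|\bar{\mathcal O}_ix\|_\mu=\|X_iu\|,\qquad\|x\|\le\sqrt2\,e^{(1+\eta)H/p}\|u\|.\tag{16}$$

*Step 3: conditioning of the filtered system.* We use Theorem 2.1 of Bandeira, Boedihardjo and van Handel (2023) in the following form.

> Let $W=W_0+\sum_a\xi_aW_a$, with self-adjoint $d\times d$ coefficients and independent standard Gaussian $\xi_a$. Let $W_{\rm free}=W_0\otimes1+\sum_aW_a\otimes s_a$, with a free semicircular family $(s_a)$. Put $\sigma^2=\|\sum_aW_a^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $W$. With probability at least $1-e^{-t^2}$, every eigenvalue of $W$ is within $O(\sqrt{v\sigma}\log^{3/4}d+vt)$ of the spectrum of $W_{\rm free}$.

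Fix $J$ with $|J|\ge(1-\eta/8)p$. Write the stacked matrix as $X_J=\sum_a\xi_aM_a$, where the $\xi_a$ are the entries of $C_J$. The $M_a$ are orthonormal in the Frobenius inner product, and
$$\sum_aM_a^*M_a=|J|\,\mathrm{Id},\qquad\Big\|\sum_aM_aM_a^*\Big\|=\|F\|^2.$$
Realize $s_a=\ell_a+\ell_a^*$ on Fock space, where $\ell_a^*\ell_b=\delta_{ab}$. Then $\sum M_a\otimes\ell_a$ is $\sqrt{|J|}$ times an isometry, and $\sum M_a\otimes\ell_a^*$ has norm $\|F\|$. The singular spectrum of the free model thus lies in
$$\big[\sqrt{|J|}-\|F\|,\ \sqrt{|J|}+\|F\|\big]\subseteq\big[\eta\sqrt p/16,\ 2\sqrt p\big].$$

Apply the quoted theorem to
$$W=\begin{pmatrix}\sqrt p\,\mathrm{Id}&X_J^*\\X_J&0\end{pmatrix}.$$
Here $d\le n(p+1)$, $\sigma\le\sqrt p$ and $v\le\sqrt2$. By a Schur complement, the positive spectrum of $W$ consists of the numbers $(\sqrt p+\sqrt{p+4s^2})/2\ge\sqrt p$, where $s$ ranges over the singular values of $X_J$. The same holds for the free model.

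Take $t=\tau\sqrt p$, with $\tau$ small and $c_\eta$ large in terms of $\eta$. The deviation is then as small a multiple of $\sqrt p$ as we wish. With probability at least $1-e^{-\tau^2p}$, we obtain
$$\frac{\eta\sqrt p}{32}\|u\|\le\|X_Ju\|\le3\sqrt p\,\|u\|\quad\text{for all }u.\tag{17}$$
Choose $0<\nu\le\eta/8$ with $\nu\log(e/\nu)\le\tau^2/2$. By a union bound, (17) holds for all $|J|\ge(1-\nu)p$, except with probability $e^{-\tau^2p/2}\le1/n$.

*Step 4: the estimation error.* Let $\|u\|=1$. By (17), at most $\nu p$ sensors have $\|X_iu\|>3/\sqrt\nu$. Applying (17) to the others gives
$$\sum_i\|X_iu\|\ge\kappa p,\qquad\kappa=\frac{\sqrt\nu}{3}\Big(\frac\eta{32}\Big)^2.$$
With $\alpha_\eta=(\kappa/12)^2$, we also have $\sum_{i\in\Gamma}\|X_iu\|\le3\sqrt{\bar sp}\le\kappa p/4$.

Replacing $\bar{\mathcal O}_i$ by $\mathcal O_i$ changes each norm by at most $\varrho^Te^{O(L)}\|x\|$. By (16) and the window condition, this is at most $\kappa\|u\|/4$. Hence every state $x$ satisfies
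$$\sum_{i\notin\Gamma}\|\mathcal O_ix\|_\mu-\sum_{i\in\Gamma}\|\mathcal O_ix\|_\mu\ge\frac{\kappa p}4\|u\|.$$
Take $x=\hat x-x_0$. Optimality of $\hat x$ and the triangle inequality bound the left side by $2\sum_{i\notin\Gamma}\|w_i\|_\mu\le2pw$. Thus $\|u\|\le8w/\kappa$, and (16) gives (6).

Finally, $Y_i-\mathcal O_i\hat x$ differs from $e_i$ by at most $w+\|\mathcal O_i\|\|\hat x-x_0\|$. Under the stated condition on $R$, this is less than $Rw/2$, which proves the last claim. ∎
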